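\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{float}

\newcommand{\MC}{\operatorname{MC}}
\newcommand{\SC}{\operatorname{SC}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{Optimal Strategyproof Bridge Location for Trees of Regions in Median Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Strategyproof Bridge Location for Trees of Regions}
\institute{}
\maketitle

\begin{abstract}
We study the location of many bridges for strategic agents. Separated regions are to be linked in a given pattern, and the planner chooses the position of each bridge. Every agent has a private origin and a private destination. Her cost is the length of her trip, which depends jointly on all the bridges she crosses. Earlier optimal strategyproof mechanisms place one bridge between two regions.

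Our main result is that exact optimality extends to any number of bridges. If the regions form a tree, distances come from a finite median space or a rectilinear space, and the feasible positions of each bridge form a closed convex set, then a deterministic strategyproof mechanism minimizes the social cost. The assumptions are necessary in the following sense, even for randomized mechanisms. For a tree of regions in a finite metric space, every feasible set must be a convex median subspace. For lines with unrestricted bridge positions, the regions must form a tree. For trees of regions with unrestricted positions, we also give a randomized $O(\log^3 n)$-approximation of the social cost of $n$ agents in every metric space, and a deterministic $(3+\log_2L)$-approximation of the maximum cost on lines, where $L$ is the number of leaves of the tree.
\keywords{Bridge location \and network design \and mechanism design \and strategyproofness \and median spaces}
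\end{abstract}

\section{Introduction}

A planner who builds public infrastructure needs information that only its users have, and they may distort it to obtain a design they prefer. When payments are unavailable, removing this incentive usually costs efficiency. The framework of Procaccia and Tennenholtz~\cite{PT} measures the loss by an approximation ratio. For one facility on a line there is no loss in social cost. For two identical facilities, the loss of every deterministic strategyproof mechanism already grows linearly with the number of agents~\cite{Lu,FT}.

Bridge location is another problem in which the loss can be avoided. Qin et al.~\cite{Qin24} showed that the optimal bridge between two parallel lines can be chosen truthfully when every agent travels to a known facility on the other side. Geng et al.~\cite{Geng} obtained the same conclusion for two models in which agents also have private preferences over the two facilities. These results concern a single bridge. A city, however, may be divided by many rivers, railways and highways, and one trip may cross several of them.

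In this paper, we ask when an entire system of bridges can be located optimally and truthfully. An agent may misreport both ends of her trip, including their regions, and hence also which bridges she uses. The same question arises for stairways between the floors of a building and for transfer stations between transport networks.

The bridges cannot be treated separately. Consider an odd number $k\ge3$ of parallel rivers. One agent crosses all of them, starting and ending at coordinate $0$. On every odd-numbered river, two further agents want to cross at coordinate $1$. If each bridge is placed at the median of its users, the bridges alternate between $1$ and $0$, and the first agent travels $k+1$. By reporting coordinate $1$, she moves all bridges to $1$ and reduces both her cost and the social cost to $2$. We show that optimizing all bridges together leaves no profitable misreport.

\subsection{Related Work}

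Moulin~\cite{Moulin} characterized strategyproof rules for single-peaked preferences on a line, and Nehring and Puppe~\cite{NP} developed the theory for median spaces. The rules of the latter work decide each binary issue by a separate vote. Here an agent's preferred position for one bridge depends on the other bridges. On a circle, deterministic single-facility mechanisms have ratio $\Omega(n)$~\cite{SV,Alon}. Exact optimization is known to be strategyproof in some other settings, including regression with absolute loss and one point per agent~\cite{DFP}, and budget division with $\ell_1$ costs~\cite{Goel}.

\par\vspace{1pt}\noindent\textbf{Bridge Location Games.}
The closest works are~\cite{Qin24,Geng}. In~\cite{Geng}, an agent's cost is the maximum, sum or minimum of her distances to the facilities that interest her. That paper gives optimal mechanisms for the first two variants, and shows that its max-variant mechanism becomes manipulable when crossing has a positive cost. Qin et al.~\cite{Qin26} studied agents who use the nearer facility. Chan et al.~\cite{Chan} gave an optimal mechanism for a pathway around an obstacle. Each of these papers builds one link between two regions.

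\par\vspace{1pt}\noindent\textbf{Location of Interacting Facilities.}
Without incentives, minimizing our social cost on a tree of regions is a multifacility location problem with mutual communication. Picard and Ratliff~\cite{PR} reduced its rectilinear version to minimum cuts, and Chepoi~\cite{Chepoi} treated median spaces. Lemma~\ref{lem:dec} is a version of their decomposition, proved by the lattice argument of Topkis~\cite{Topkis}. Our contribution is the incentive property of the optimum.

\subsection{Our Contributions}

Theorem~\ref{thm:main} gives an optimal strategyproof mechanism for every tree of regions in a finite median space or a rectilinear space, with closed convex sets of feasible positions. To our knowledge, no such mechanism was known even for two parallel rivers. The proof shows that the optimum changes by moving connected groups of bridges. A trip enters and leaves such a group at most once, so all agents who gain from a move gain the same amount. Nobody can therefore exaggerate her interest in it.

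Theorems~\ref{thm:geom} and~\ref{thm:cycle} are converses. They characterize the admissible finite spaces and feasible sets when at least one bridge is unrestricted, and the admissible patterns of lines when all bridges are unrestricted. Theorems~\ref{thm:rand} and~\ref{thm:max} treat general metrics and the maximum cost. We do not claim that these last two ratios are best possible. Table~\ref{tab} lists the results.

\begin{table}[H]
\caption{Results for strategyproof mechanisms. A bank is the feasible set of a bridge, and banks are unrestricted unless stated. The entries ``$>1$'' also cover randomized mechanisms. Other unmarked entries are deterministic.}\label{tab}
\centering\scriptsize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|p{3.3cm}|p{2.1cm}|p{1.9cm}|}
\hline
Objective & Regions & Space and banks & Upper bound & Lower bound\\
\hline
Social cost & tree & finite median or rectilinear; closed convex banks & $1$ (Thm.~\ref{thm:main}) & $1$\\
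 & tree & finite; some bank not convex or not median & -- & $>1$ (Thm.~\ref{thm:geom})\\
 & with a cycle & line & -- & $>1$ (Thm.~\ref{thm:cycle})\\
 & tree & any metric & $O(\log^3n)$, rand. (Thm.~\ref{thm:rand}) & $\Omega(n)$, det., on a circle~\cite{Alon}\\
\hline
Max. cost & tree & line & $3+\log_2L$ (Thm.~\ref{thm:max}) & $2$~\cite{PT}\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}

Let $H=(R,E)$ be a finite connected graph with $E\ne\emptyset$. Its vertices are \emph{regions} and its edges are \emph{bridges}. Except in Theorem~\ref{thm:cycle}, $H$ is a tree. Positions are points of a metric space $(X,d)$, and travel within each region is measured by $d$. Each bridge $e$ has a public nonempty set $B_e\subseteq X$ of feasible positions, called its \emph{bank}. The bank is \emph{unrestricted} if $B_e=X$. An outcome is a vector $s\in\prod_{e\in E}B_e$.

Parallel rivers correspond to a path $H$ with $X=\R$. For a rectilinear city divided into rectangular districts, $X=(\R^2,\ell_1)$ and each bank is a segment shared by two districts.

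\subsection*{Individual costs}

Each of $n$ agents has a private \emph{trip} $t$, from a position $x$ in one region to a position $y$ in a possibly different region. Its \emph{route} is the path $e_1,\dots,e_m$ between these regions in $H$, and its cost is
\[
C_t(s)=d(x,s_{e_1})+d(s_{e_1},s_{e_2})+\dots+d(s_{e_m},y).
\]
If the route is empty, the cost is $d(x,y)$. Fixed traversal costs would only add a constant to $C_t$, so we omit them.

\subsection*{Social objectives}

For a profile $(t_1,\dots,t_n)$, let $\SC(s)=\sum_iC_{t_i}(s)$ and $\MC(s)=\max_iC_{t_i}(s)$. A mechanism maps every profile of reported trips, of any size $n$, to an outcome or to a distribution over outcomes. It is \emph{strategyproof} if, whatever the others report, no agent can lower her expected true cost by reporting another trip. It is \emph{universally strategyproof} if this holds for every fixed choice of its random bits. It is a \emph{$\gamma$-approximation} if its expected objective value is always at most $\gamma$ times the optimum. We call it \emph{optimal} if it is a $1$-approximation for the social cost.

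\subsection*{Median spaces}

Let $I(x,y)=\{z:d(x,z)+d(z,y)=d(x,y)\}$. The space $X$ is \emph{median} if $I(x,y)\cap I(y,z)\cap I(x,z)$ is a single point for all $x,y,z$. Examples are weighted trees, grids, products of trees, and the rectilinear spaces $(\R^D,\ell_1)$. A set is \emph{convex} if it contains $I(x,y)$ whenever it contains $x$ and $y$. The closed convex sets of $(\R^D,\ell_1)$ are the products of closed intervals. A set $B$ is \emph{gated} if every $x\in X$ has a \emph{gate} $a\in B$, meaning that $a\in I(x,u)$ for all $u\in B$. Gated sets are convex.

A \emph{halfspace} is a nonempty convex set with nonempty convex complement. Fix a base point $o\in X$, and let $\HH$ be the family of halfspaces not containing $o$. We use two standard facts about finite median spaces~\cite{vdV,CDH}.
\begin{description}
\item[(F1)] Pairwise intersecting convex sets have a common point.
\item[(F2)] There are weights $\mu_h>0$ such that $d(x,y)=\sum_{h\in\HH}\mu_h|\one_h(x)-\one_h(y)|$ for all $x,y\in X$.
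\end{description}
\textbf{The proofs of all statements below appear in Appendix A.}

\section{Social Cost}

We first give a test for whether exact optimization is strategyproof. We apply it in both directions, and then turn to general metrics.

\subsection{Equal Stakes}

A \emph{finite domain} consists of a finite set $T$ of types and a finite set of outcomes, each with a cost vector in $\R^T$. A cost vector $p$ is \emph{optimal for} $w\in\R^T_{\ge0}$ if it minimizes $w\cdot p$. When $w$ counts the agents of each type, $w\cdot p$ is the social cost.

Distinct cost vectors $p,q$ are \emph{adjacent} if, for some strictly positive $w$, both are optimal and all optimal vectors lie on the line through them. The domain has \emph{equal stakes} if, for all adjacent $p,q$, the positive entries of $q-p$ are equal. Exchanging $p$ and $q$ shows that the negative entries are then equal too.

\begin{lemma}\label{lem:stakes}
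Consider a finite domain.
\begin{enumerate}
\item[(a)] Suppose it has equal stakes. Let $v\in\R^T_{\ge0}$ be such that, for every profile, exactly one optimal cost vector $p$ minimizes $v\cdot p$. Then choosing an outcome with this cost vector is strategyproof.
\item[(b)] If it does not have equal stakes, then for some $n$ no optimal mechanism for $n$ agents is strategyproof, even with randomization.
\end{enumerate}
\end{lemma}

\subsection{Median Spaces}

\noindent\textbf{Mechanism 1.} Among the outcomes that minimize the reported social cost, output the one that minimizes $\sum_{e\in E}d(o,s_e)$.
\smallskip

To analyze it, let $X$ be a finite median space with convex banks, and let $h$ be any halfspace. We consider separately which bridges to put in $h$. Call $Z\subseteq E$ \emph{$h$-feasible} if it contains every $e$ with $B_e\subseteq h$ and no $e$ with $B_e\cap h=\emptyset$. For a trip $t$, let $C_t^h(Z)$ count the unequal consecutive pairs in the string
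\[
\one_h(x),\ \one_Z(e_1),\ \dots,\ \one_Z(e_m),\ \one_h(y).
\]
The trips and the $h$-feasible sets, with these costs, form a finite domain $\mathcal D_h$. By (F2),
\begin{equation}\label{eq:dec}
C_t(s)=\sum_{h\in\HH}\mu_h\,C_t^h(\{e:s_e\in h\}).
\end{equation}

\begin{lemma}\label{lem:dec}
For any nonnegative weights on the trips, $\mathcal D_h$ has an optimal set $Z_h$ that is contained in every optimal set. For the weights given by a profile, the output $s$ of Mechanism~1 is unique, and $\{e:s_e\in h\}=Z_h$ for all $h\in\HH$.
\end{lemma}

\begin{lemma}\label{lem:bin}
If $H$ is a tree, then $\mathcal D_h$ has equal stakes.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $H$ be a tree, let $X$ be a finite median space or $(\R^D,\ell_1)$, and let all banks be closed and convex. Then Mechanism~1 is well defined, strategyproof and optimal.
\end{theorem}

The mechanism is anonymous and runs in polynomial time. It solves one minimum cut problem per halfspace in the finite case, and two linear programs in $\R^D$. With one bridge, it gives optimal mechanisms for both variants solved in~\cite{Geng}. It also settles the max-variant with a positive traversal cost.

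\begin{corollary}\label{cor:opt}
Consider two parallel lines with finitely many facilities and one bridge with a fixed traversal cost $\tau\ge0$. Each agent has a private location and a private nonempty set of facilities. An optimal strategyproof mechanism exists if her cost is the maximum of her distances to these facilities. One also exists for the sum of the distances if each line has one facility.
\end{corollary}

\subsection{Necessity of the Assumptions}

\begin{theorem}\label{thm:geom}
Let $H$ be a tree and $X$ a finite metric space. If an optimal strategyproof mechanism exists, possibly randomized, then every bank is gated in $X$ and is itself a median space. Consequently:
\begin{enumerate}
\item[(a)] If some bank is unrestricted, such a mechanism exists if and only if $X$ is median and all banks are convex.
\item[(b)] If $X$ is median, it exists if and only if all banks are convex.
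\item[(c)] If there is one bridge, it exists if and only if the bank is gated and median.
\end{enumerate}
\end{theorem}

When $H$ has cycles, the cost of a trip is the length of its shortest route.

\begin{theorem}\label{thm:cycle}
Let $X=\R$, let all banks be unrestricted, and let $H$ be a connected loopless graph, possibly with parallel edges. An optimal strategyproof mechanism, deterministic or randomized, exists if and only if $H$ is a tree.
\end{theorem}

The loss can be large. Two parallel edges contain the two-facility problem, whose deterministic ratio is $\Omega(n)$~\cite{Lu}.

\subsection{General Metric Spaces}

A single bridge contains the single-facility problem, so deterministic mechanisms have ratio $\Omega(n)$ when $X$ is a circle~\cite{Alon}. We use a random serial dictatorship. Its tie-breaking rule is modelled on union by rank, and limits how far a poor position can spread.

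\par\smallskip
\noindent\textbf{Mechanism 2.} Each of the $2n$ reported endpoints starts its own \emph{cluster}, which has that endpoint's position and \emph{load} $0$. Process the agents in uniformly random order. A \emph{gap} of the current agent is a maximal run of unplaced bridges on her route. Its two \emph{neighbors} are the placed bridges or endpoints immediately before and after it on her trip. For each gap in turn, take the neighbor whose cluster has smaller load, breaking ties toward her origin. Add the gap to that cluster, place its bridges at the cluster's position, and increase the load by $1$. At the end, place unused bridges at $o$.

\begin{theorem}\label{thm:rand}
For every tree $H$ and every metric space $X$ with unrestricted banks, Mechanism~2 is universally strategyproof and an $O(\log^3n)$-approximation for the social cost. The hidden constant is absolute.
\end{theorem}

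\section{Maximum Cost}

In this section $X=\R$, the banks are unrestricted, and $H$ is a tree with $L$ leaves. Trips that cross one fixed bridge and have $x=y$ form the single-facility problem. Hence no deterministic strategyproof mechanism has ratio below $2$~\cite{PT}.

For the upper bound, we prevent every route from zigzagging. Write $(v_0,\dots,v_{m+1})=(x,s_{e_1},\dots,s_{e_m},y)$. The outcome $s$ is a \emph{valley} for the trip if $v_b\le\max\{v_a,v_c\}$ whenever $a<b<c$. The sequence is then nonincreasing up to its minimum and nondecreasing afterward, so
\begin{equation}\label{eq:valley}
C_t(s)=x+y-2\min_jv_j.
\end{equation}

\noindent\textbf{Mechanism 3.} Start with every bridge at the largest reported endpoint. While some reported trip has $a<b<c$ with $v_b>\max\{v_a,v_c\}$, move bridge $e_b$ to $\max\{v_a,v_c\}$.

\begin{lemma}\label{lem:valley}
Mechanism~3 stops after at most $2n|E|$ moves at a valley $s$ for all reported trips. If $u$ is any valley for all reported trips, then $s_e\ge u_e$ for every bridge $e$ on a reported route.
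\end{lemma}

\begin{theorem}\label{thm:max}
For $X=\R$ with unrestricted banks and a tree $H$ with $L$ leaves, Mechanism~3 is strategyproof and a $(3+\log_2L)$-approximation for the maximum cost. In particular, it is a $4$-approximation for any number of parallel rivers.
\end{theorem}

\section{Conclusion and Future Work}

For a tree of regions with finite median or rectilinear distances and closed convex banks, truthfulness causes no loss in social cost, however many bridges are built. The reason is that each elementary change of the optimum affects a trip only where the trip enters and leaves a connected group of bridges. Theorems~\ref{thm:geom} and~\ref{thm:cycle} show that none of the three assumptions can be dropped.

Three questions remain open. Does a randomized mechanism achieve a constant ratio for the social cost in every metric space? Is the dependence on $L$ necessary for the maximum cost? Finally, what is the best ratio when the regions form a long cycle?

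\appendix
\section{Appendix}

\subsection*{Proof of Lemma~\ref{lem:stakes}.}
\begin{proof}
For types $t\ne t'$, let $\Delta\in\R^T$ have entry $-1$ at $t$, entry $1$ at $t'$, and zeros elsewhere.

(a) Let $w$ count the reports when an agent of type $t$ is truthful. If she reports $t'$, the counts become $w+\Delta$. Let $p$ and $p'$ be the cost vectors chosen in the two cases. We must show that $p_t\le p'_t$.

For small $\varepsilon>0$ and $\eta=\varepsilon v$, the vectors $p$ and $p'$ are the unique optima for $w+\eta$ and $w+\eta+\Delta$. There are finitely many cost vectors, so this remains true for all $\eta$ in some nonempty open set of strictly positive vectors.

For three noncollinear cost vectors, the weights that give them equal values form a subspace of codimension $2$. The vectors $\eta$ for which the line $w+\eta+\R\Delta$ meets this subspace lie in an affine hyperplane. Choose $\eta$ in the open set and outside these finitely many hyperplanes. Then for every $\theta\in[0,1]$, the weight $w_\theta=w+\eta+\theta\Delta$ is strictly positive and its optimal vectors are collinear.

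The function $\theta\mapsto\min_qw_\theta\cdot q$ is concave and piecewise linear. On each maximal linear piece, choose a vector that is optimal throughout the piece. This gives a sequence from $p$ to $p'$. Consecutive vectors $q,q'$ are both optimal at a breakpoint, so they are adjacent. The slope strictly decreases there, so $\delta=q'-q$ satisfies $\delta_{t'}<\delta_t$. If $\delta_t<0$, then $\delta$ has two different negative entries, contrary to equal stakes. Hence $\delta_t\ge0$ at every step, and $p_t\le p'_t$.

(b) Let $p,q$ be adjacent for the weight $w>0$, and suppose that $\delta=q-p$ has $0<\delta_t<\delta_{t'}$. We may take $p,q$ to be the two extreme vectors optimal for $w$, since this only multiplies $\delta$ by a positive number. Choose an integer $J$ with $J(\delta_{t'}-\delta_t)>\|\delta\|_1$, and put
\[
u^j=\lfloor Nw\rfloor+j\Delta\qquad(-J\le j\le J).
\]
For large $N$, these are nonnegative integer vectors with a common sum $n$. Since $u^j/N\to w$, for large $N$ every vector optimal for $u^j$ is also optimal for $w$, and so lies between $p$ and $q$.

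As $w\cdot\delta=0$, we have $|\lfloor Nw\rfloor\cdot\delta|\le\|\delta\|_1$. Thus $u^{-J}\cdot\delta<0<u^J\cdot\delta$. Only $q$ is optimal for $u^{-J}$, and only $p$ is optimal for $u^J$. Start from a profile with counts $u^{-J}$ and change $2J$ agents from $t$ to $t'$, one at a time. By strategyproofness, the expected cost of the output for type $t$ never decreases. An optimal mechanism therefore gives $q_t\le p_t$, contradicting $\delta_t>0$.
\qed
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:dec}.}
\begin{proof}
Write $F_h=\sum_tw_tC_t^h$. For bits $a,a',b,b'$,
\[
|(a\wedge b)-(a'\wedge b')|+|(a\vee b)-(a'\vee b')|\le|a-a'|+|b-b'|.
\]
Let $h\subseteq g$ be halfspaces, let $Z$ be $h$-feasible, and let $W$ be $g$-feasible. Then $Z\cap W$ is $h$-feasible and $Z\cup W$ is $g$-feasible. Summing the inequality along the trips gives
\[
F_h(Z\cap W)+F_g(Z\cup W)\le F_h(Z)+F_g(W).
\]
So if $Z$ and $W$ are optimal, then $Z\cap W$ is optimal for $h$. Taking $g=h$ shows that a least optimal set $Z_h$ exists. Taking $Z=Z_h$ then shows that
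\begin{equation}\label{eq:mono}
Z_h\subseteq W\quad\text{whenever $h\subseteq g$ and $W$ is optimal for $g$.}
\end{equation}

Fix $e$. Consider the family consisting of $B_e$, the sets $h\in\HH$ with $e\in Z_h$, and the sets $X\setminus g$ for $g\in\HH$ with $e\notin Z_g$. Its members intersect pairwise:
\begin{itemize}
\item $B_e$ meets every other member by feasibility.
\item Two complements both contain $o$.
\item If $h$ misses $X\setminus g$, then $h\subseteq g$. So $Z_h\subseteq Z_g$ by~\eqref{eq:mono}, and the two sets are not both members.
\item If $h,g\in\HH$ are disjoint, then $h\subseteq X\setminus g$. The set $E\setminus Z_g$ is optimal for $X\setminus g$. So $Z_h\cap Z_g=\emptyset$ by~\eqref{eq:mono}, and $h,g$ are not both members.
\end{itemize}
By (F1), the family has a common point $s_e$. This defines an outcome $s$ with $\{e:s_e\in h\}=Z_h$ for all $h\in\HH$.

Every outcome induces an $h$-feasible set for each $h$. By~\eqref{eq:dec}, $s$ is optimal, and every optimal outcome $s'$ induces optimal sets $Z'_h\supseteq Z_h$. By (F2), $\sum_ed(o,s'_e)=\sum_{h\in\HH}\mu_h|Z'_h|$. This is smallest exactly when $Z'_h=Z_h$ for all $h\in\HH$, which by (F2) means $s'=s$.
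\qed
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:bin}.}
\begin{proof}
Write $c(Z)=(C_t^h(Z))_t$. Let $p,q$ be adjacent for the weight $w$, and let $Z$ be the least optimal set for $w$. Since $p\ne q$, some optimal set $Z'\supseteq Z$ has $c(Z')\ne c(Z)$. Let $K_1,\dots,K_r$ be the connected components of the edge set $Z'\setminus Z$ in $H$.

Consecutive bridges of a route share a region, so they cannot belong to different components. Each consecutive pair in a trip's string is thus affected by at most one component. Hence
\[
c(Z')-c(Z)=\sum_{j=1}^r\bigl(c(Z\cup K_j)-c(Z)\bigr).
\]
Each $Z\cup K_j$ is feasible, because it lies between $Z$ and $Z'$. Every term therefore has a nonnegative inner product with $w$. These products sum to zero, so all the sets $Z\cup K_j$ are optimal. Choose $j$ with $\delta=c(Z\cup K_j)-c(Z)\ne0$. All optimal vectors are collinear, so $q-p$ is a multiple of $\delta$.

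Since $H$ is a tree, a route meets $K_j$ in one consecutive block, or not at all. Adding $K_j$ turns this block from all zeros to all ones. The pairs inside the block remain equal. Each of the two pairs at its boundary changes the cost by $1$ or $-1$. Thus every entry of $\delta$ lies in $\{-2,0,2\}$, and the positive entries of $q-p$ are equal.
\qed
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}.}
\begin{proof}
Suppose first that $X$ is finite. The mechanism is well defined by Lemma~\ref{lem:dec}, and it is optimal by definition. For each bridge $e$, take a trip from $o$ to $o$ whose route is $e$ alone. Let $v$ give weight $1$ to these trips and $0$ to all others. For $h\in\HH$ we have $\sum_tv_tC_t^h(Z)=2|Z|$. Among the optimal sets, this is minimized only by $Z_h$.

By Lemmas~\ref{lem:stakes}(a) and~\ref{lem:bin}, no misreport by an agent with trip $t$ lowers $C_t^h(Z_h)$. By Lemma~\ref{lem:dec} and~\eqref{eq:dec}, her true cost is $\sum_{h\in\HH}\mu_hC_t^h(Z_h)$. Hence Mechanism~1 is strategyproof.

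Now let $X=(\R^D,\ell_1)$. Both minimizations are feasible linear programs bounded below, so a solution exists. Take two solutions, either for one profile or for two profiles that differ in one report. Choose a finite grid $Y=Y_1\times\dots\times Y_D$ containing $o$, all endpoints in these profiles, and all bridge positions in the two solutions. Then $Y$ is a finite median space, and the sets $B_e\cap Y$ are nonempty and convex in $Y$. The two solutions remain solutions when $X$ is replaced by $Y$. Uniqueness and strategyproofness therefore follow from the finite case.
\qed
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:opt}.}
\begin{proof}
It suffices to show that every possible cost function differs by a constant from that of a trip. We can then replace each report by such a trip and run Mechanism~1. Constant functions correspond to empty routes. The claim for the sum is immediate, since at most one summand depends on the bridge.

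The distance from $x$ to a facility at $f$ on the other line is
\[
\tau+\max\{|x-f|,\ 2s-x-f,\ x+f-2s\}.
\]
A nonconstant maximum of distances thus has the form $\max\{\gamma,2s-\alpha,\beta-2s\}$. Let $M$ be its minimum and $[x',y']$ its set of minimizers. The function equals $M+2\dist(s,[x',y'])$, which differs by a constant from $|x'-s|+|s-y'|$.
\qed
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:geom}.}
\begin{proof}
Fix a bridge with bank $B$, and restrict the mechanism to the trips $(x,y)\in X^2$ that cross only this bridge in a fixed direction. Their costs are $d(x,a)+d(a,y)$ for $a\in B$. By Lemma~\ref{lem:stakes}(b), this domain has equal stakes.

Let $\rho_a=d(a,\cdot)\in\R^X$, and consider the polyhedron
\[
P=\operatorname{conv}\{\rho_a:a\in B\}+\R^X_{\ge0}.
\]
Each $\rho_a$ is a vertex, since it uniquely minimizes a strictly positive functional whose weight is nearly all on $a$. Write $a\sim b$ if $[\rho_a,\rho_b]$ is an edge of $P$. A functional $\omega$ minimized exactly on this edge is strictly positive, because the edge is bounded. With the trip weights $w_{(x,y)}=\omega_x\omega_y$, the social cost of $u\in B$ is a fixed positive multiple of $\omega\cdot\rho_u$. The cost vector of $u$ is an injective linear function of $\rho_u$. Thus the cost vectors of $a$ and $b$ are adjacent.

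For $a\sim b$, moving the bridge from $a$ to $b$ costs the trip $(a,a)$ an extra $2d(a,b)$. It costs the trip $(a,x)$ an extra $d(a,b)+\rho_b(x)-\rho_a(x)\ge0$. By equal stakes, the latter is $0$ or $2d(a,b)$. Hence
\[
\sigma_{ab}=(\rho_b-\rho_a)/d(a,b)\in\{-1,1\}^X.
\]
Note that $\sigma_{ab}(x)=-1$ exactly when $b\in I(a,x)$.

The cone of $P$ at a vertex is generated by the edges at that vertex, and unbounded edges have nonnegative directions. So for all $a,u\in B$ there are $\lambda_b\ge0$ such that, coordinatewise,
\begin{equation}\label{eq:cone}
\rho_u-\rho_a\ge\sum_{b\sim a}\lambda_b\sigma_{ab}.
\end{equation}
Evaluating at $a$ gives $d(a,u)\ge\sum_b\lambda_b$. Evaluating at $u$ gives $-d(a,u)\ge\sum_b\lambda_b\sigma_{ab}(u)\ge-\sum_b\lambda_b$. Therefore $\sum_b\lambda_b=d(a,u)$, and $b\in I(a,u)$ whenever $\lambda_b>0$.

\textbf{Gates.} Let $x\in X$, and let $a$ be a point of $B$ nearest to $x$. Then $\sigma_{ab}(x)=1$ for all $b\sim a$. Evaluating~\eqref{eq:cone} at $x$ gives $d(u,x)\ge d(u,a)+d(a,x)$ for every $u\in B$. So $a$ is a gate of $x$.

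\textbf{Existence of medians.} Let $x,y,z\in B$. Choose $a\in B\cap I(x,y)\cap I(x,z)$ farthest from $x$, and apply~\eqref{eq:cone} with $u=y$. If $\lambda_b>0$, then $b\in I(a,y)$. If also $b\in I(a,z)$, then $b$ lies in $I(x,y)\cap I(x,z)$ and is farther from $x$ than $a$, which is impossible. Hence $\sigma_{ab}(z)=1$. Evaluating at $z$ gives $d(y,z)\ge d(y,a)+d(a,z)$, so $a\in I(y,z)$.

\textbf{Uniqueness of medians.} Let $\phi(u)=d(u,x)+d(u,y)+d(u,z)$. This is at least half the perimeter of $x,y,z$, with equality at every median. Let $a,u\in B$ be medians. For $b\sim a$, the number
\[
\sigma_{ab}(x)+\sigma_{ab}(y)+\sigma_{ab}(z)=(\phi(b)-\phi(a))/d(a,b)
\]
is odd and nonnegative, and so is at least $1$. Summing~\eqref{eq:cone} over $x,y,z$ gives $0\ge\sum_b\lambda_b=d(a,u)$. Hence $u=a$.

This proves necessity in all cases. Sufficiency in (a) and (b) is Theorem~\ref{thm:main}. For (c), replace every reported endpoint by its gate. This changes each cost function by a constant, and Theorem~\ref{thm:main} applies to the space $B$.
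\qed
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:cycle}.}
\begin{proof}
Trees are covered by Theorem~\ref{thm:main}. Otherwise, take two regions on a cycle and a minimum edge cut separating them. Its size is some $\kappa\ge2$. We use only trips between these two regions with $x=y$, and say that such an agent is at $x$.

For an outcome, let $S$ be the set of positions of the bridges in the cut. An agent at $x$ pays at least $2\dist(x,S)$. Conversely, Menger's theorem gives $\kappa$ edge-disjoint routes. For any nonempty set $S$ of at most $\kappa$ points, we can put all bridges of one route at each point, so that every agent pays at most $2\dist(x,S)$. Thus, in every optimal outcome, $S$ minimizes $\sum_i\dist(x_i,S)$ among sets of at most $\kappa$ points, and every reported trip costs exactly $2\dist(x_i,S)$.

Place one agent at $-3$, four at $0$, two at $2$, and one at $100j$ for each $1\le j\le\kappa-2$. Each distant agent needs her own point of $S$, leaving two points for the other seven agents. Serving $-3$ and $0$ together gives total distance $3$, whereas serving $0$ and $2$ together gives $4$. So the two points are $0$ and $2$, and the first agent pays $6$.

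If she reports $-5$, the two totals become $5$ and $4$. Every optimal outcome then has a route with all its bridges at $-5$. Her true cost is at most $4$, so she gains however ties are broken.
\qed
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:rand}.}
\begin{proof}
For strategyproofness, fix the order and an agent. The bridges placed before her turn do not depend on her report. Consider the sequence formed by her true origin, the previously placed bridges on her true route, and her true destination. By the triangle inequality, her cost is at least the length of this sequence. If she is truthful, every gap copies the position of a neighbor, so she pays exactly this length.

For the ratio, fix any outcome $s^*$, and let $s$ be the output.

\textbf{Loads.} Attach a pendant edge to $H$ for each endpoint, at its region, and regard these edges as placed. Initially each of them is a \emph{group}. Whenever a gap is placed, merge it with the groups of both its neighbors. Every group is a union of clusters and a connected set of placed edges of the enlarged tree. The neighbors of a gap lie in different groups, because the path between them is unplaced.

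A load rises to $j$ only if both neighbors' clusters had load at least $j-1$. By induction, a group containing a cluster of load $j$ contains at least $2^j$ endpoints. Hence every cluster has at most $\Lambda=\log_2(2n)$ gaps.

\textbf{Errors.} For a gap $Q$, let $\lambda(Q)$ be the length under $s^*$ of its owner's trip between the two neighbors of $Q$. The values $\lambda(Q)$ of the gaps of agent $i$ sum to at most $C_{t_i}(s^*)$. Write $Q'\preceq Q$ if $Q'$ is in the same cluster as $Q$ and was placed no later.

Call $d(s_e,s_e^*)$ the error of bridge $e$, and give endpoints error $0$. The error of $e\in Q$ exceeds that of the copied neighbor by at most $\lambda(Q)$. By induction, it is at most $\sum_{Q'\preceq Q}\lambda(Q')$.

A route meets each gap in at most one block, whose bridges share a position. Only steps between blocks, or between a block and an endpoint, can have positive length on a nonempty route. Each such step is at most its length under $s^*$ plus the errors at its two ends. If $m(Q)$ denotes the number of agents whose routes meet $Q$, we obtain
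\begin{equation}\label{eq:err}
\SC(s)\le\SC(s^*)+2\sum_{Q'}\lambda(Q')\sum_{Q\succeq Q'}m(Q).
\end{equation}

\textbf{Sizes of gaps.} A gap of agent $i$ starts at the beginning of her route or just after its intersection with another route. This leaves at most $n$ choices for its start, and likewise for its end. So at most $n^3$ paths can occur as gaps, over all orders.

For such a path $Q$, let $r(Q)$ be the smallest rank in the order of an agent whose route meets $Q$. If $Q$ is an actual gap, this is its owner's rank. For $j=\lceil4n\ln n/m(Q)\rceil$,
\[
\Pr[r(Q)>j]\le(1-m(Q)/n)^j\le n^{-4}.
\]
Thus, with probability at least $1-1/n$, every gap satisfies $m(Q)\le(1+4\ln n)\,n/r(Q)$.

Let $r_i$ be the rank of agent $i$. Since $Q\succeq Q'$ implies $r(Q)\ge r(Q')$, on this event the double sum in~\eqref{eq:err} is at most
\[
\Lambda(1+4\ln n)\sum_iC_{t_i}(s^*)\,\frac n{r_i}.
\]
It is always at most $\Lambda n\SC(s^*)$. Finally, $\mathbb E[n/r_i]=\sum_{j=1}^n1/j\le1+\ln n$. Therefore
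\[
\mathbb E[\SC(s)]\le\Bigl(1+2\Lambda\bigl(1+(1+4\ln n)(1+\ln n)\bigr)\Bigr)\SC(s^*),
\]
which proves the bound.
\qed
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:valley}.}
\begin{proof}
Every move strictly lowers one bridge, and all positions are reported endpoints. This bounds the number of moves, and the final outcome is a valley for every reported trip.

On a reported route, $u_e$ is at most the larger endpoint of the trip. So the claimed inequality holds initially. Each move preserves it. Indeed, the position of $e_b$ under $u$ is at most the larger of the $a$th and $c$th positions under $u$, and hence at most $\max\{v_a,v_c\}$.
\qed
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:max}.}
\begin{proof}
For strategyproofness, fix an agent with true endpoints $x,y$. Let $U$ be the set of bridges on the other reported routes. For $e\in U$, let $g_e$ be the position chosen when she is absent. Let $\mu$ be the minimum of $x$, $y$, and the values $g_e$ for $e\in U$ on her true route.

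Whatever she reports, the output $s'$ is a valley for the other agents. By Lemma~\ref{lem:valley}, $s'_e\le g_e$ on $U$. Her true trip therefore visits a coordinate at most $\mu$, and costs at least $x+y-2\mu$.

Define $u_e=\min\{g_e,\mu\}$ on $U$, and $u_e=\mu$ elsewhere. Truncating the bridge positions at $\mu$ preserves the valley inequalities of the other agents. On her true route, all bridges of $u$ are at $\mu\le\min\{x,y\}$, so $u$ is also a valley for her. By Lemma~\ref{lem:valley}, the truthful output is at least $\mu$ on her route. By~\eqref{eq:valley}, she then pays at most $x+y-2\mu$. So she cannot gain by misreporting.

For the ratio, let $s$ be the output. Fix any outcome $s^*$, and put $\lambda=\MC(s^*)$. We claim that every bridge $e$ on a reported route satisfies
\begin{equation}\label{eq:claim}
s_e^*\le s_e+\lambda+\tfrac\lambda2\log_2L.
\end{equation}

Fix $\theta\in\R$. Let $A_0$ be the union of the routes of trips with an endpoint at most $\theta$. Starting with $A=A_0$, repeat the following step while possible. Choose a reported route on which two bridges $a,b\in A$ are separated by a nonempty run $Q$ of bridges outside $A$, and add $Q$ to $A$.

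Throughout Mechanism~3, the final set $A$ contains every bridge on a reported route whose position is at most $\theta$. Initially, any such bridge is in $A_0$. Suppose that a move lowers a bridge to at most $\theta$. Either its trip has an endpoint at most $\theta$, or the bridge lies on that trip between two bridges already at most $\theta$. In both cases it belongs to $A$.

For $e\in A_0$, put $W(e)=1$ and $T(e)=\{e\}$. When a run $Q$ is added between $a$ and $b$, put
\[
W(e)=W(a)+W(b),\qquad T(e)=T(a)\cup Q\cup T(b)\qquad(e\in Q).
\]
We show by induction that, for $e\notin A_0$, the set $T(e)$ is a subtree with $W(e)$ leaves, and that neither end of $e$ is a leaf. Before the step, the subtrees $T(a)$ and $T(b)$ contain no edge of $Q$. They are therefore vertex-disjoint, and each meets $Q$ only at one end of $Q$. If $a\in A_0$, then $T(a)$ contributes one leaf to $T(e)$. Otherwise $Q$ is attached at a vertex that is not a leaf of $T(a)$, so $T(a)$ contributes $W(a)$ leaves. The same holds for $b$, and no vertex of $Q$ is a leaf. This completes the induction. A subtree of $H$ has at most $L$ leaves, so $W(e)\le L$ on $A$.

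We next show by induction that
\[
s_e^*\le\theta+\lambda+\tfrac\lambda2\log_2W(e)\qquad(e\in A).
\]
For $e\in A_0$, this holds because $s_e^*$ is within $\lambda$ of an endpoint that is at most $\theta$. If $e$ is added between $a$ and $b$, then one trip visits $a,e,b$ in order, so $2s_e^*-s_a^*-s_b^*\le\lambda$. Hence
\[
s_e^*\le\theta+\lambda+\tfrac\lambda2\log_2\Bigl(2\sqrt{W(a)W(b)}\Bigr)\le\theta+\lambda+\tfrac\lambda2\log_2W(e).
\]
Taking $\theta=s_e$ proves~\eqref{eq:claim}.

Now consider any trip. If the minimum in~\eqref{eq:valley} is attained at an endpoint, its cost is $|x-y|\le\lambda$. Otherwise it is attained at a bridge $e$, and its cost is
\[
x+y-2s_e=(x+y-2s_e^*)+2(s_e^*-s_e)\le(3+\log_2L)\lambda.
\]

\noindent\textbf{Example.} The logarithmic term is needed for this mechanism. Instance $0$ has one distinguished bridge and one agent crossing it with $x=y=0$. For instance $j$, take two copies of instance $j-1$, with distinguished bridges $a$ and $b$. Join an end of $a$ to an end of $b$ by a new distinguished bridge $e$. Add an agent with route $a,e,b$ and $x=y=j$. For $j\ge1$, the tree has $L=2^j$ leaves. The valley inequalities force every bridge to $0$, so the last agent pays $2j$. Placing each bridge created at stage $i$ at coordinate $i$ gives maximum cost at most $4$. The ratio is therefore at least $\frac12\log_2L$.
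\qed
\end{proof}

\end{document}
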